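# Worst-Case Stability of Exp-concave Empirical Risk Minimization: A Transition at Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\beta$-smooth exp-concave losses in $d$ dimensions, Koren and Levy showed that the leave-one-out loss of regularized Empirical Risk Minimization (ERM) exceeds its training loss by $O(\beta d/n)$ on every sample of size $n$. We determine how large this gap can actually be. For Lipschitz losses, its worst-case order is $1/n$ when $d\le4$, $(\log n)^{1/4}/n$ when $d=5$, and $\sqrt d\,n^{-1/2-2/(d-1)}$ when $d\ge6$. For bounded $\beta$-smooth losses it is $\min\{1,d\beta^{(d-1)/(d+3)}/n\}$. These bounds are tight up to absolute constants. The transition at dimension five persists under the best choice of ridge parameter. It also governs $K$-fold cross-validation, for which we obtain the tight dependence on $K$.

## 1 Introduction

Exp-concave losses, such as those of regression and portfolio selection, can be learned at a rate of $1/n$ without being strongly convex. Koren and Levy [18] proved that lightly regularized ERM attains this rate when the losses are smooth. Their main step is a bound on the *average leave-one-out stability*: the amount by which the loss on a training example grows, on average, when that example is discarded.

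This bound uses no probability and holds on every sample. It therefore says more than the risk bound it was designed to prove. It controls the difference between cross-validation and training error on arbitrary data, and it makes ERM a fast-rate learner in the transductive leave-one-out model.

Later work relaxed the assumptions of the risk bound. To our knowledge, the true size of the deterministic quantity has not been studied. Does the inequality need smoothness? Is its linear dependence on $\beta$ correct?

In this paper we answer both questions. For Lipschitz losses, smoothness can be dropped precisely when $d\le4$. In dimension five the bound deteriorates by $(\log n)^{1/4}$, in higher dimensions it deteriorates polynomially, and for $d\gtrsim\log n$ only the slow rate $\sqrt{d/n}$ remains. For smooth losses, the correct power of $\beta$ is $(d-1)/(d+3)$.

Our analysis reduces stability to a question in convex geometry. A leave-one-out solution can be bad for its discarded example only if it protrudes from the convex hull of the other leave-one-out solutions, since all of those were trained on that example. Exp-concavity keeps the solutions at root-mean-square distance about $n^{-1/2}$ from the full-sample solution. If $n$ points are spread over a sphere of this radius, each protrudes by about $n^{-1/2}\cdot n^{-2/(d-1)}$, which equals $1/n$ at $d=5$. In that dimension the sphere is not extremal, and we use a volume-product inequality to determine what can be gained by combining many radii.

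### 1.1 Related Work

Stability analysis of ERM goes back to Bousquet and Elisseeff [4], and the quadratic lower bound for exp-concave functions to Hazan et al. [13]. The works closest to ours are [18] and that of Gonen and Shalev-Shwartz [11]. The latter obtains deterministic average stability $O(d/n)$ without smoothness for generalized linear losses with a strongly convex Lipschitz link. Our lower bounds show that this does not extend to all Lipschitz exp-concave losses. For i.i.d. data, Mehta [20] proved an $O(d\log n/n)$ risk bound for Lipschitz losses, and Puchkin and Zhivotovskiy [23] removed the logarithm under a local-norm assumption. Nachum et al. [22] studied the accuracy of $K$-fold cross-validation, also for i.i.d. data.

Leave-one-out guarantees on individual samples are known for other procedures, including those of Forster and Warmuth [9], Qian and Xu [24], Høgsgaard et al. [15], and Gao and Qian [10].

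We borrow several ideas. The trace argument in Lemma 6 is from [18]. Carmon et al. [5] analyzed ERM by splitting losses into linear parts and Bregman divergences, and Feldman [8] built lower bounds from hinge functions on a packing. The exponent $2/(d-1)$ is familiar from polytope approximation [7], where Arya et al. [1] have paired primal and dual caps through the Mahler volume.

## 2 Setup and Main Results

Let $\mathcal W$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. A sample consists of losses $f_1,\dots,f_n$ that are $1$-exp-concave on $\mathcal W$, where $\alpha$-exp-concave means that $e^{-\alpha f}$ is concave. We consider two classes.

* **Lipschitz losses.** Each $f_i$ is $1$-Lipschitz on $\mathcal W$. We extend it to a convex $1$-Lipschitz function on $\mathbb R^d$.
* **Smooth losses.** Each $f_i$ is convex with a $\beta$-Lipschitz gradient on $\mathbb R^d$, where $\beta\ge1$, and varies by at most $2$ over $\mathcal W$. (In [18], smoothness is required only on $\mathcal W$.)

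The regularizer $R$ is continuous and $1$-strongly convex, and varies by at most $1$ over $\mathcal W$. For $T\subseteq[n]$, let
$$\widehat w_T=\arg\min_{w\in\mathcal W}\Big\{\sum_{j\notin T}f_j(w)+R(w)\Big\}.$$
Write $\widehat w=\widehat w_\emptyset$ and $\widehat w_i=\widehat w_{\{i\}}$. As in [18], the average leave-one-out stability is
$$\Delta=\frac1n\sum_{i=1}^n\big(f_i(\widehat w_i)-f_i(\widehat w)\big).$$

Suprema range over $\mathcal W$, $R$ and the sample. The symbols $\lesssim,\asymp$ and the constants $c,C$ are absolute, unless a subscript $d$ is shown. Put $q=(d-1)/2$, $\gamma=q/(q+2)=(d-1)/(d+3)$, and
$$\psi_d(N)=\begin{cases}1,&d\le4,\\(\log N)^{1/4},&d=5,\\N^{1/2-2/(d-1)},&d\ge6.\end{cases}$$

**Theorem 1.** *For Lipschitz losses and $n\ge4d$,*
$$\sup\Delta\asymp\frac{\sqrt d\,\psi_d(n)}{n}.$$

**Theorem 2.** *For smooth losses and $n\ge4d$,*
$$\sup\Delta\asymp\min\Big\{1,\frac{d\,\beta^{(d-1)/(d+3)}}{n}\Big\}.$$

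Both lower bounds hold with $R(w)=\frac12\|w\|^2$ and $\mathcal W$ a ball. Theorem 2 improves the $O(\beta d/n)$ bound of [18] by a factor of $\beta^{4/(d+3)}$.

### 2.1 Results for Cross-Validation and Tuned Regularization

Let $K\ge2$ divide $n$, and partition the fixed sample uniformly at random into $K$ equal folds. The expected gap between cross-validation and training loss is
$$\Delta_K=\frac1n\,\mathbb E\sum_{\text{folds }T}\ \sum_{i\in T}\big(f_i(\widehat w_T)-f_i(\widehat w)\big).$$

**Theorem 3.** *For Lipschitz losses,*
$$\frac{\psi_d(K)}n\ \lesssim_d\ \sup\Delta_K\ \lesssim\ \frac{d^{3/2}\psi_d(K)}n.$$

From dimension five on, then, the worst-case gap *grows* with the number of folds, although each fit discards less data.

This also separates the fixed-sample and i.i.d. models. For i.i.d. losses, the expected excess risk of regularized ERM on $n/2$ examples is at most $\mathbb E\Delta_2+1/n=O_d(1/n)$. On fixed samples, no ridge parameter recovers this rate when $d\ge5$.

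**Corollary 4.** *Let $\mathcal W$ be the unit ball and $R(w)=\frac\lambda2\|w\|^2$. For Lipschitz losses and $n\ge2$,*
$$\inf_{\lambda>0}\ \sup_{f_1,\dots,f_n}\ \frac1n\Big(\sum_if_i(\widehat w_i)-\min_{w\in\mathcal W}\sum_if_i(w)\Big)\asymp_d\frac{\psi_d(n)^{2/3}}n.$$

## 3 Proof of Theorems 1 and 2

Given points $x_1,\dots,x_N\in\mathbb R^d$, let $r_i=\|x_i\|$, and define the *protrusion* of $x_i$ by
$$\delta_i=\operatorname{dist}\big(x_i,\operatorname{conv}(\{0\}\cup\{x_j:j\ne i\})\big)\le r_i.$$
The upper bounds follow from a geometric inequality and a reduction to it.

**Theorem 5** (total protrusion). *If $N\ge2$ and $\sum_ir_i^2\le E$, then*
$$\sum_i\delta_i\lesssim\sqrt E\,\psi_d(N)\qquad\text{and}\qquad\sum_i\min\{1,\delta_i^2\}\lesssim E^\gamma.$$

**Lemma 6.** *Let $R$ be $\lambda$-strongly convex with $\lambda\ge1$, with no restriction on its range, and let $x_i=\widehat w_i-\widehat w$. In both classes $\sum_ir_i^2\le24d/\lambda$, and*
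$$n\Delta\le\begin{cases}24d+2\sum_i\delta_i&\text{for Lipschitz losses},\\36d+2\sum_i\min\{1,\beta\delta_i^2\}&\text{for smooth losses}.\end{cases}$$

*Proof of the upper bounds in Theorems 1 and 2.* For Lipschitz losses we obtain $n\Delta\lesssim d+\sqrt d\,\psi_d(n)$, and $\sqrt d\lesssim\psi_d(n)$ when $n\ge d$. For smooth losses, apply Theorem 5 to the points $\sqrt\beta\,x_i$. This gives $n\Delta\lesssim d+(\beta d)^\gamma\lesssim d\beta^\gamma$. Trivially, $\Delta\le2$ as well. $\square$

We now prove Lemma 6, Theorem 5 and the lower bounds, in that order.

### 3.1 From Stability to Convex Hulls

Translate so that $\widehat w=0$, and subtract constants so that $f_j(0)=R(0)=0$. Write $x_T$ for $\widehat w_T$ in these coordinates. By optimality, there are $h_j\in\partial f_j(0)$ such that $-\sum_jh_j$ is a subgradient of $R$ on $\mathcal W$ at $0$. Define
$$D_j(x)=f_j(x)-h_j\cdot x,\qquad D_0(x)=R(x)+\sum_jh_j\cdot x,\qquad H=I+\sum_jh_jh_j^{\mathsf T}.$$
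Each $D_j$ is convex, nonnegative and zero at the origin. If $R$ is $\lambda$-strongly convex, then $D_0(x)\ge\frac\lambda2\|x\|^2$ on $\mathcal W$.

Let $D_T=\sum_{j\in T}D_j$ and $G_T=D_0+D_{[n]\setminus T}$. The objective defining $x_T$ equals $G_T(x)-\sum_{i\in T}h_i\cdot x$ and vanishes at $0$. Hence
$$0\le G_T(x_T)\le\sum_{i\in T}h_i\cdot x_T\le\sum_{i\in T}f_i(x_T).\tag{1}$$
In particular, every fold contributes a nonnegative amount to $\Delta$ or $\Delta_K$.

Let $x\in\mathcal W$ and $t=h_j\cdot x$. For $s\in(0,1]$, exp-concavity gives $1-s+se^{-f_j(x)}\le e^{-f_j(sx)}\le e^{-st}$. Letting $s\to0$ yields $e^{-f_j(x)}\le1-t$, so
$$D_j(x)\ge-\log(1-t)-t\ge\frac{t^2}{2(1+|t|)}.\tag{2}$$

*Proof of Lemma 6.* Put $t_i=h_i\cdot x_i$. By (1), $0\le G_i(x_i)\le t_i\le2$. For $j\ne i$ it follows that $|h_j\cdot x_i|\le|f_j(x_i)|+D_j(x_i)\le4$. Thus (2) gives
$$x_i^{\mathsf T}Hx_i\le10\,G_i(x_i)+t_i^2\le12t_i.$$
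By Cauchy–Schwarz, $t_i^2\le12t_i\cdot h_i^{\mathsf T}H^{-1}h_i$. Since $\sum_ih_i^{\mathsf T}H^{-1}h_i\le\operatorname{tr}(H^{-1}H)=d$, we obtain
$$\sum_iG_i(x_i)\le\sum_it_i\le12d.$$
This proves the bound on $\sum_ir_i^2$.

Let $y_i$ be the point of $\operatorname{conv}(\{0\}\cup\{x_j:j\ne i\})$ nearest to $x_i$. By convexity and nonnegativity, and then by exchanging the sums,
$$\sum_iD_i(y_i)\le\sum_i\sum_{j\ne i}D_i(x_j)\le\sum_jG_j(x_j)\le12d.\tag{3}$$

Now $n\Delta=\sum_i(t_i+D_i(x_i))$, and each summand is at most $2$. For Lipschitz losses, $D_i(x_i)\le D_i(y_i)+2\delta_i$. For smooth losses, $D_i$ is nonnegative and $\beta$-smooth on $\mathbb R^d$, so $\|\nabla D_i\|^2\le2\beta D_i$. Therefore
$$D_i(x_i)\le D_i(y_i)+\delta_i\sqrt{2\beta D_i(y_i)}+\tfrac\beta2\delta_i^2\le2D_i(y_i)+\beta\delta_i^2.$$
Summing and using (3) proves both claims. $\square$

### 3.2 Protrusion Analysis

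A *shell* is a set of the form $\{x:a<\|x\|\le2a\}$ with $a>0$. The exponent $1/4$ in dimension five comes from the square root in the next lemma.

**Lemma 7.** *There is an absolute constant $\kappa$ such that, whenever the points $x_i$, $i\in\mathcal I$, lie in a union of $J$ shells,*
$$\sum_{i\in\mathcal I}(\delta_i/r_i)^q\le\kappa^q\sqrt J.$$

We use the Bourgain–Milman inequality [3]: if $P\subset\mathbb R^m$ is bounded and convex with $0$ in its interior, then $|P|\,|P^\circ|\ge c^m\omega^2$. Here $P^\circ$ is the polar set and $\omega$ is the volume of the unit ball. We apply it with $m=d-1$.

*Proof.* Discard the indices with $\delta_i=0$. The remaining points are distinct, and there are unit vectors $u_i$ with $u_i\cdot(x_i-x_j)\ge\delta_i$ for all $j\ne i$.

Take a $\frac18$-net of the unit sphere of size at most $17^d$, and classify $i$ by the net points nearest to $x_i/r_i$ and to $u_i$. There are at most $17^{2d}\le17^{8q}$ classes, so it suffices to treat one of them. All indices below belong to this class. Call its first net point $e$, and rotate so that its second is $(0,\dots,0,-1)$. Write points as $x=(\xi,s)\in\mathbb R^{d-1}\times\mathbb R$.

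Let $u_i'=u_i-\frac{\delta_i}{8r_i}e$. Since $e\cdot x_j\ge r_j/2$,
$$u_i'\cdot(x_i-x_j)\ge\tfrac{\delta_i}{16}(1+r_j/r_i)\qquad(j\ne i).$$
The vector $u_i'$ is within $\frac14$ of $(0,\dots,0,-1)$. Hence $u_i'=\tau_i(v_i,-1)$ with $\frac34\le\tau_i\le\frac54$ and $\|v_i\|\le\frac13$. Set $a_i=\delta_i/20$ and $\ell_i(\xi,s)=s-s_i-v_i\cdot(\xi-\xi_i)$. Then
$$\ell_i(x_i)=0,\qquad\ell_i(x_j)\ge a_i(1+r_j/r_i)\quad(j\ne i).\tag{4}$$

*Primal sets.* Let $\Omega=\operatorname{conv}\{x_j\}+\{(\zeta,s):s\ge\|\zeta\|\}$. Let $P_i$ be the projection onto the $\xi$-coordinates of the cap $\{x\in\Omega:\ell_i(x)<a_i/2\}$. This set is convex. It contains the ball of radius $a_i/3$ around $\xi_i$, because $\ell_i(x_i+(\zeta,\|\zeta\|))\le\frac43\|\zeta\|$.

Represent a point of the cap as $\sum_j\mu_jx_j+(\zeta,s)$, with convex weights $\mu_j$ and $s\ge\|\zeta\|$. By (4), every such representation satisfies
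$$a_i\sum_{j\ne i}\mu_j(1+r_j/r_i)+\tfrac23\|\zeta\|<a_i/2.$$
Hence $\mu_i>\frac12$, $\sum_{j\ne i}\mu_jr_j<r_i/2$ and $\|\zeta\|<a_i$. In particular, $P_i$ lies in the ball of radius $2r_i$ around the origin.

The sets $P_i$ are disjoint. Otherwise two caps would contain points with the same projection. The lower of these points would belong to both caps, and so would have two weights exceeding $\frac12$. Comparing volumes in each shell separately, we get
$$\sum_i|P_i|/r_i^{d-1}\le J\,4^{d-1}\omega.\tag{5}$$

*Dual sets.* Let $Q_i=v_i+\frac{a_i}2(P_i-\xi_i)^\circ$. Its elements have norm at most $\frac13+\frac32<2$. Fix $v\in Q_i$ and $j\ne i$. For $0<t<a_i/(2\ell_i(x_j))$, the point $x_i+t(x_j-x_i)$ lies in the $i$th cap, so $t(v-v_i)\cdot(\xi_j-\xi_i)\le a_i/2$. Letting $t$ tend to its upper limit gives
$$v\cdot(\xi_j-\xi_i)\le s_j-s_i.$$
On $Q_i\cap Q_j$ this is an equality. Since $x_i\ne x_j$, that intersection has measure zero. Thus, over all shells together,
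$$\sum_i|Q_i|\le2^{d-1}\omega.\tag{6}$$

By Bourgain–Milman, $|P_i||Q_i|\ge(ca_i/2)^{d-1}\omega^2$. Cauchy–Schwarz with (5) and (6) now gives
$$\sum_i\Big(\frac{ca_i}{2r_i}\Big)^q\le\frac1\omega\sum_i\Big(\frac{|P_i|}{r_i^{d-1}}\Big)^{1/2}|Q_i|^{1/2}\le8^q\sqrt J.\qquad\square$$

*Proof of Theorem 5.* Points at the origin contribute nothing and are ignored.

For the first claim, rescale so that $E=1$. For $k\ge0$, the shell $2^{-k-1}<r_i\le2^{-k}$ contains at most $\min\{N,4^{k+1}\}$ points. When $q\ge1$, Hölder's inequality and Lemma 7 give
$$\sum_i\delta_i\le\kappa\sum_{k\ge0}2^{-k}\min\{N,4^{k+1}\}^{1-1/q}.$$

* If $d=4$, the terms are $O(2^{-k/3})$. Smaller dimensions embed in $\mathbb R^4$.
* If $d\ge6$, the terms grow with ratio at least $2^{1/5}$ while $4^{k+1}\le N$, and then decay with ratio $\frac12$. Their sum is $O(N^{1/2-1/q})$.
* If $d=5$, then $q=2$ and we treat the shells together. Points with $r_i\le1/N$ contribute at most $1$. The others lie in $\lceil\log_2N\rceil$ shells, and over them $\sum\delta_i\le(\sum r_i^2)^{1/2}(\sum\delta_i^2/r_i^2)^{1/2}\lesssim(\log N)^{1/4}$.

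For the second claim, let $\rho=E^{1/(q+2)}$, so that $\rho^q=E/\rho^2=E^\gamma$. At most $E^\gamma$ points have $r_i>\rho$. Divide the others into the shells $2^{-k-1}\rho<r_i\le2^{-k}\rho$.

If $q\le2$, then $\min\{1,\delta_i^2\}\le\delta_i^q$, and shell $k$ contributes at most $(\kappa2^{-k}\rho)^q$.

If $q>2$, the points with $\delta_i/r_i\le\kappa/\rho$ contribute at most $\kappa^2E/\rho^2$ in total. The remaining points satisfy $(\delta_i/r_i)^2\le(\delta_i/r_i)^q(\rho/\kappa)^{q-2}$, so those in shell $k$ contribute at most $4^{-k}\kappa^2\rho^q$.

In either case the sum over $k$ is $O(\rho^q)$. $\square$

### 3.3 Lower Bounds

We say that $x_1,\dots,x_N$ have *margins* $m_i>0$ along unit vectors $u_i$ if $u_i\cdot(x_i-y)\ge m_i$ for $y=0$ and for every $y=x_j$ with $j\ne i$. Every sufficiently small configuration of this kind arises from leave-one-out solutions.

Let $\phi(t)=t+2t^2$. This function is $2$-exp-concave on $[-\frac1{10},\frac1{10}]$, since $\phi''\ge2(\phi')^2$ there. A sum of two $2$-exp-concave functions is $1$-exp-concave, because the geometric mean of two positive concave functions is concave.

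**Lemma 8.** *Let $R(w)=\frac\lambda2\|w\|^2$ with $\lambda>0$, and put $\Lambda=\max\{1,\lambda\}$. Suppose that $x_1,\dots,x_N$ have margins $m_i$ along $u_i$, and that*
$$\|x_i\|\le\frac1{20\Lambda},\qquad\sum_ix_ix_i^{\mathsf T}\preceq\frac{I}{32\Lambda}.$$
*Let $\mathcal W$ be a centered ball of radius at most $1$ containing these points. Let $\chi\ge0$ be convex and zero on $(-\infty,0]$, and suppose that each $\chi_i(w)=\chi(u_i\cdot(w-x_i)+m_i)$ is $2$-exp-concave on $\mathcal W$.*

*Then there are $2N+\lceil2\Lambda\rceil$ losses, all $1$-exp-concave, with the following property after any padding by zero losses. Whenever $i\le N$ and $f_i$ is the only nonzero loss indexed by $T$,*
$$f_i(\widehat w_T)-f_i(\widehat w)\ge\chi(m_i).$$

*Proof.* Let $c_i\in(0,2\Lambda]$ solve $c_i(1+4c_i\|x_i\|^2)=2\Lambda$. Set
$$h_i=c_ix_i,\qquad A=(2\Lambda-\lambda)I-8\sum_ih_ih_i^{\mathsf T}.$$
Then $\|h_i\|\le\frac1{10}$ and $0\preceq A\preceq2\Lambda I$. The losses are
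$$f_i(w)=\phi(h_i\cdot w)+\chi_i(w),\qquad f_{N+i}(w)=\phi(-h_i\cdot w)\qquad(i\le N),$$
together with $\lceil2\Lambda\rceil$ copies of $w^{\mathsf T}Aw/(2\lceil2\Lambda\rceil)$. These copies have Hessians between $0$ and $I$, so on the unit ball they are $1$-exp-concave, $1$-Lipschitz and $1$-smooth.

Without the terms $\chi_j$, the regularized objective is exactly $\Lambda\|w\|^2$. The $\chi_j$ are nonnegative and vanish at $0$, so $\widehat w=0$.

After $f_i$ is removed, the objective without the $\chi_j$ is the convex function $\Lambda\|w\|^2-\phi(h_i\cdot w)$. Its gradient vanishes at $x_i$ by the choice of $c_i$. Every $\chi_j$ with $j\ne i$ also vanishes at $x_i$. Hence $\widehat w_T=x_i$, and $f_i(x_i)-f_i(0)\ge\chi(m_i)$. $\square$

**Lemma 9.** *There are configurations satisfying $\sum_ix_ix_i^{\mathsf T}\preceq I/400$ of the following two kinds.*

*(a) For every $N\ge d$: $N$ points with a common norm $r\asymp\sqrt{d/N}$, and margins $m_i\gtrsim\sqrt d\,N^{-1/2-1/q}$ along $u_i=x_i/r$.*

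*(b) For $d=5$ and all large $N$: at most $N$ points, of norm $O(N^{-1/4})$, with $\sum_im_i\gtrsim(\log N)^{1/4}$.*

*Proof.* (a) Draw $2N$ independent uniform unit vectors $v_i$, and let $\varepsilon=\frac18N^{-1/(d-1)}$. A spherical cap of chordal radius $\varepsilon$ has probability at most $\varepsilon^{d-1}$. So the expected number of pairs within distance $\varepsilon$ is at most $N/4$. Also $\mathbb E\|\sum_iv_iv_i^{\mathsf T}\|\lesssim N/d$ [25, Theorem 4.7.1].

By Markov's inequality, some outcome has at most $N$ close pairs and $\|\sum_iv_iv_i^{\mathsf T}\|\lesssim N/d$. Delete one vector from each close pair, keep $N$ of the rest, and multiply them by $r=c\sqrt{d/N}$. The margins are at least $r\varepsilon^2/2$.

(b) We place the points on a slightly curved cone. Let $J=\lfloor\frac14\log_2N\rfloor$ and
$$g(t)=t+\frac tJ\log\frac1t,\qquad g(0)=0.$$
For $J<k\le2J$, let $\varepsilon_k=2^{-k/2}J^{1/8}$ and $\eta_k=\varepsilon_k\sqrt J$. For large $N$ we have $\eta_k\le\frac14$. Choose an $\varepsilon_k$-separated set $V_k$ of $\asymp\varepsilon_k^{-3}$ unit vectors in $\mathbb R^4$. Scale $k$ consists of the points
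$$(t,g(t)v),\qquad v\in V_k,\quad t=2^{-k}(1+l\eta_k),\quad l=0,1,\dots,\lfloor1/(2\eta_k)\rfloor.$$
For these $t$ we have $t\le g(t)\le3t$ and $|g'(t)|\le3$. Scale $k$ therefore has $\asymp4^k/J$ points, each of norm $\asymp2^{-k}$. In total there are $O(16^J/J)$ points, which is at most $N$ for large $N$. Their squared norms sum to $O(1)$.

Fix $x=(t,g(t)v)$ at scale $k$, and let $u=(-g'(t),v)$, so that $\|u\|\le4$. Let $x'=(t',g(t')v')$ be another point or the origin, and put $z=t'/t$. Direct calculation gives
$$u\cdot(x-x')=\frac tJ(z\log z-z+1)+\frac{g(t')}2\|v-v'\|^2.$$
Both terms are nonnegative. If $t'=t$, the second is at least $t\varepsilon_k^2/2$. Otherwise $|z-1|\ge\frac23\eta_k$. Since $z\log z-z+1\ge\frac14\min\{1,(z-1)^2\}$, the first term is then at least $t\varepsilon_k^2/9$.

Thus $x$ has margin $\gtrsim4^{-k}J^{1/4}$. Each of the $J$ scales contributes $\gtrsim J^{-3/4}$ to the sum of the margins. Finally, shrink the configuration by an absolute constant. $\square$

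*Proof of the lower bound in Theorem 1.* Use Lemma 8 on the unit ball, with $\lambda=1$ and $\chi(t)=\phi(t_+/10)$. Each $\chi_i$ is $2$-exp-concave, because the argument of $\chi$ is at most $1$. The losses are $1$-Lipschitz, and $\chi(m)\ge m/10$. With $N=\lfloor n/4\rfloor$, Lemma 9 proves the claim for $d\ge6$, and for $d=5$ with $n$ large.

The remaining cases require only $n\Delta\gtrsim1$. Take $f_1(w)=\phi(w_1/10)$, where $w_1$ is the first coordinate, and let all other losses be zero. Then $f_1(\widehat w)$ is a negative absolute constant, whereas $f_1(\widehat w_T)=0$ whenever $1\in T$. $\square$

*Proof of the lower bound in Theorem 2.* Use Lemma 9(a) with $N=\min\{\lfloor n/4\rfloor,\lceil d\beta^\gamma\rceil\}$. Since $\frac12+\frac1q=\frac1{2\gamma}$, the margins are $\gtrsim d^{-1/q}\beta^{-1/2}\gtrsim\beta^{-1/2}$. Decrease them to $m_i=c\beta^{-1/2}$ with $c\le1$.

Apply Lemma 8 on the ball of radius $r$, with $\lambda=1$ and $\chi(t)=\beta t_+^2/4$. On this ball, $u_i\cdot(w-x_i)+m_i\le\beta^{-1/2}$, and $\chi$ is $2$-exp-concave on $(-\infty,\beta^{-1/2}]$. The losses are convex and $\beta$-smooth on $\mathbb R^d$, and vary by less than $2$ over $\mathcal W$. Since $\chi(m_i)\gtrsim1$, we get $n\Delta\gtrsim N$. $\square$

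## 4 Proof of Theorem 3 and Corollary 4

We use the notation of Section 3.1 for Lipschitz losses, so that $\|h_j\|\le1$ and $\|x\|\le2$ on $\mathcal W$. Let $p=1/K$, and let $T$ be a uniformly random subset of $[n]$ of size $pn$.

The new difficulty is that $D_T$ may have Lipschitz constant of order $|T|$. The second lemma below replaces this constant by $O(d)$, at the cost of a term involving only the retained examples.

**Lemma 10.** $\ \mathbb E\sum_{i\in T}h_i\cdot x_T\lesssim d/K$.

**Lemma 11.** *There is a random variable $V_T\ge0$ with $\mathbb EV_T\lesssim1/K$ such that, for all $x,y\in\mathcal W$,*
$$D_T(x)\le D_T(y)+3D_{[n]\setminus T}(x)+Cd\big(\|x-y\|+1/K\big)+V_T.$$

*Proof of Theorem 3.* Let $M=\sum_T\sum_{i\in T}h_i\cdot x_T$, where $T$ ranges over the folds. Lemma 10 gives $\mathbb EM\lesssim d$. By (1), $\sum_TG_T(x_T)\le M$, and so $\sum_T\|x_T\|^2\le2M$.

Consider the $K$ points $x_T$, with protrusions $\delta_T$ and nearest points $y_T$. As in (3), $\sum_TD_T(y_T)\le M$. Lemma 11 therefore gives
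$$\sum_T\sum_{i\in T}f_i(x_T)=M+\sum_TD_T(x_T)\le5M+Cd\Big(1+\sum_T\delta_T\Big)+\sum_TV_T.$$
By Theorem 5, $\sum_T\delta_T\lesssim\sqrt M\,\psi_d(K)$. Taking expectations proves the upper bound.

For the lower bound, the single-loss example of Section 3.3 covers $d\le4$ and $K=O_d(1)$. Otherwise, use the construction for Theorem 1 with $N=\lfloor K/8\rfloor$, padded to $n$ losses. A given loss shares its fold with another nonzero loss with probability at most $(2N+1)/K\le\frac12$. Lemma 8 and (1) then give $n\Delta_K\ge\sum_im_i/20\gtrsim\psi_d(K)$. $\square$

### 4.1 Random Fold Analysis

*Proof of Lemma 10.* We use an offset Rademacher argument, in the spirit of [19]. By (2) and the bound on the range of $R$,
$$G_T(x)\ge\tfrac16\Big(x^{\mathsf T}Hx-\sum_{i\in T}(h_i\cdot x)^2\Big),\qquad p\sum_jh_j\cdot x=p\big(D_0(x)-R(x)\big)\le\tfrac12G_T(x)+p.$$
Let $\theta(t)=t+t^2/24$. Since $p\le\frac12$, these inequalities imply $\sum_{i\in T}h_i\cdot x-\frac34G_T(x)\le p+U$, where
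$$U=\sup_{x\in\mathcal W}\Big\{\sum_{i\in T}\theta(h_i\cdot x)-p\sum_j\theta(h_j\cdot x)-\tfrac1{48}x^{\mathsf T}Hx\Big\}.$$
Together with (1), this gives $\sum_{i\in T}h_i\cdot x_T\le4(p+U)$.

The variable $U$ is a convex function of the vector of multiplicities of $T$. Its expectation can therefore only increase if $T$ is replaced by $pn$ independent uniform indices $i_a$ [14, 12].

Symmetrizing with independent signs $\epsilon_a$ multiplies the random sum by $2$. The contraction inequality, which permits a fixed additive function inside the supremum [21], removes $\theta$ at the cost of another factor $2$, since $\theta$ is $2$-Lipschitz on $[-2,2]$. Thus
$$\mathbb EU\le\mathbb E\sup_{x\in\mathbb R^d}\Big\{4\sum_a\epsilon_ah_{i_a}\cdot x-\tfrac1{48}x^{\mathsf T}Hx\Big\}=192\,p\sum_jh_j^{\mathsf T}H^{-1}h_j\le192\,pd.\qquad\square$$

*Proof of Lemma 11.* For $a\in\mathbb R^n$, let $X_a=\sum_{j\in T}a_j-p\sum_ja_j$. The Kearns–Saul inequality [17, 2] implies that a Bernoulli variable $B$ with mean $p\le\frac12$ satisfies
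$$\mathbb Ee^{s(B-p)}\le e^{Cs^2/\log K}\qquad\text{for all real }s.$$
The indicators of $T$ are negatively associated [16, 6], so these bounds multiply when the coefficients have a common sign. Splitting a vector into its positive and negative parts shows that $X_a-X_{a'}$ has sub-Gaussian norm $O(\|a-a'\|_2/\sqrt{\log K})$.

For each power of two $b\in[1/K,2]$, define
$$\mathcal A_b=\Big\{\big((D_j(x)-D_j(y))_+\big)_{j\in[n]}:x,y\in\mathcal W,\ \|x-y\|\le b\Big\},$$
and let $\mathcal A_{b,t}=\{a\in\mathcal A_b:\|a\|_1\le t\}$. The latter set contains $0$, has entries in $[0,2b]$, and satisfies $\|a-a'\|_2^2\le2t\|a-a'\|_\infty$. Its Euclidean diameter is thus at most $2\sqrt{tb}$. Each $D_j$ is $2$-Lipschitz, so covering $\mathcal W\times\mathcal W$ shows that its Euclidean metric entropy at radius $\varepsilon\sqrt{tb}$ is $O(d\log(CK/\varepsilon))$ for $\varepsilon\le2$.

Dudley's tail bound [25, Theorem 8.1.6] controls the oscillation of a sub-Gaussian process, with probability at least $1-2e^{-u}$, by a constant times the sum of its entropy integral and $\sqrt u$ times its diameter. Here it gives
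$$\sup_{a\in\mathcal A_{b,t}}X_a\lesssim\sqrt{tb}\,\Big(\sqrt d+\sqrt{u/\log K}\Big).$$
Let $t_l=2^lC_0db$ for $l\ge0$, with $C_0$ a large absolute constant, and take $u=2^ld\log K$. The event $\mathcal E_{b,l}=\{\sup_{a\in\mathcal A_{b,t_l}}X_a>t_l/8\}$ then has probability at most $2K^{-2^ld}$. Hence
$$Y_b=\sum_{l\ge1}t_l\mathbf 1_{\mathcal E_{b,l}}\qquad\text{satisfies}\qquad\mathbb EY_b\lesssim b/K.$$

We claim that every $a\in\mathcal A_b$ satisfies
$$\sum_{j\in T}a_j-3\sum_{j\notin T}a_j\le t_0+Y_b.\tag{7}$$
Suppose the left side exceeds $t_0$. Then $t_l/2<\|a\|_1\le t_l$ for some $l\ge1$, and $\sum_{j\in T}a_j>\frac34\|a\|_1$. It follows that $X_a>\frac14\|a\|_1>t_l/8$. Hence $Y_b\ge t_l\ge\|a\|_1$, which proves (7).

Set $V_T=\sum_bY_b$. Given $x$ and $y$, apply (7) with the smallest $b\ge\max\{\|x-y\|,1/K\}$. The lemma follows from $D_j(x)-D_j(y)\le a_j\le D_j(x)$. $\square$

### 4.2 The Ridge Parameter

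*Proof of Corollary 4.* Write $\psi=\psi_d(n)$ and $\mathrm{Reg}=\sum_if_i(\widehat w_i)-\min_w\sum_if_i(w)$. Then $n\Delta\le\mathrm{Reg}\le n\Delta+\lambda/2$. For $\lambda\ge1$, Lemma 6 and Theorem 5 give
$$\mathrm{Reg}\lesssim_d\lambda+\psi/\sqrt\lambda.$$
The choice $\lambda=\max\{1,\psi^{2/3}\}$ proves the upper bound.

For the lower bound, first take $m=\min\{n,\lceil\lambda\rceil\}$ copies of $\phi(w_1/10)$, padded with zeros. For $i\le m$ we have $\|\widehat w_i\|\le(m-1)/(10\lambda)\le\frac1{10}$, so $f_i(\widehat w_i)\ge-0.01$. The minimum of each copy is $-0.08$, and hence $\mathrm{Reg}\ge0.07m$. This suffices if $\lambda\ge\psi^{2/3}$, if $d\le4$, or if $n=O_d(1)$.

In the remaining case $n$ is large and $\Lambda=\max\{1,\lambda\}\le\psi^{2/3}\le n^{1/3}$. Take the configuration used for Theorem 1 and divide it by $\sqrt\Lambda$. Its norms are $O_d(n^{-1/4}\Lambda^{-1/2})$, which is at most $1/(20\Lambda)$ for large $n$. Also $2\lfloor n/4\rfloor+\lceil2\Lambda\rceil\le n$. Lemma 8 therefore applies and gives $\mathrm{Reg}\gtrsim\psi/\sqrt\Lambda\ge\psi^{2/3}$. $\square$

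## 5 Conclusions and Open Problems

We have determined the worst-case average leave-one-out stability of regularized exp-concave ERM, up to absolute constants, for Lipschitz losses and for smooth losses. In both cases the answer is set by how far a collection of points with bounded total squared norm can protrude from one another's convex hulls.

Theorem 3 is tight in $n$ and $K$, but we have not determined its dependence on $d$. The upper bound in Theorem 2 uses convexity and smoothness outside $\mathcal W$, and it would be interesting to know whether it holds when these are assumed only on $\mathcal W$. Finally, Corollary 4 concerns ridge penalties. We do not know whether some other convex regularizer, chosen before the sample is seen, attains leave-one-out excess loss $O_d(1/n)$ on all Lipschitz exp-concave samples when $d\ge5$.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

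[2] D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.*, 2013.

[3] J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, 1987.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

[6] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[9] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.

[10] P. Gao and J. Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

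[11] A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *JMLR*, 2018.

[12] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[13] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[15] M. M. Høgsgaard, P. Rebeschini, and T. Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

[16] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[17] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[18] T. Koren and K. Y. Levy. Fast rates for exp-concave empirical risk minimization. *NIPS*, 2015.

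[19] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[20] N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.

[21] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

[22] I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

[23] N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. *COLT*, 2023.

[24] J. Qian and J. Xu. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
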